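# The Price of Envy-Freeness in Smoothed House Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

In house allocation, envy can sometimes be removed by leaving contested houses empty. If $n$ agents rank the houses independently and uniformly at random, about $en$ houses are known to be necessary and sufficient for this. We study the case in which each value is an *arbitrary* base value in $[0,1]$ plus i.i.d. log-concave noise.

Let $\lambda_n$ be the hazard rate of the noise at its upper $1/n$-quantile. We show that $O(n(1+\lambda_n))$ houses suffice to house every agent without envy, with high probability. In any larger market, every agent can receive its favorite house outside a common set of that size. The bound is optimal up to a constant factor unless $\lambda_n$ is exponential in $n$. For noise of fixed scale $\sigma\le1$, the worst-case threshold is $\Theta(n/\sigma)$ for Gumbel noise, $\Theta(n\sqrt{\log n}/\sigma)$ for Gaussian noise, and $\Theta(n^2/\sigma)$ for uniform noise.

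For Gumbel noise of fixed scale and $O(n)$ houses, we give a sharp criterion for each base profile in terms of an explicit *capacity*. With high probability, capacity above $1+\varepsilon$ yields an envy-free allocation whose welfare is bracketed by two deterministic fixed points. Capacity below $1-\varepsilon$ forces $\Omega(n)$ envious agents and $\Omega(n)$ total envy.

**Keywords:** Fairness, Welfare, Smoothed Analysis, House Allocation

## 1 Introduction

The house allocation problem asks for an assignment of $m$ houses to $n\le m$ agents, one house each. An allocation is envy-free (EF) if no agent prefers the house of another. Without money or lotteries, a house that two agents both rank first can only be left empty if envy is to be avoided. Fairness is therefore paid for in wasted houses and lost welfare.

Hosseini, Kumar and Roy [11] studied this trade-off by minimizing several degrees of envy among the allocations of maximum welfare or size. Their experiments on random instances show envy falling as houses become abundant. They close by asking whether envy-freeness, or a relaxation of it, can be achieved together with an approximation of welfare.

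For envy-freeness itself, two extreme cases are understood. If two agents share a strict ranking, no number of houses permits an EF allocation. If all rankings are independent and uniform, one appears at $m\approx en$ [16]. Real markets lie in between. Some houses are better than others, groups of agents have different needs, and individual tastes account for the rest. The following example, computed from our results, shows how much these systematic differences matter.

**Example 1 (Fairness in a large market).** Let each value be a base value in $[0,1]$ plus Gumbel noise of scale $0.05$. All statements hold with high probability as $n\to\infty$.

- If all base values are equal, $3n$ houses admit an EF allocation.
- If house qualities are spread evenly over $[0,1]$, then even $19n$ houses leave a constant fraction of the agents envious.
- With $26n$ houses an EF allocation exists, whatever the base values.

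Its price can still vary widely. Let $3n$ of the $26n$ houses have base value $1$ and the rest $0$. In the best EF allocation, the average agent is about $0.03$ below the value of its favorite house. With only $2n$ good houses the figure is about $0.88$, although there are still two good houses per agent.

| Noise of scale $\sigma$ | Equal base values [16] | Worst base values (Thms. 1, 2) |
|---|---|---|
| Gumbel | $(e+o(1))n$ | $\Theta(n/\sigma)$ |
| Gaussian | $(e+o(1))n$ | $\Theta(n\sqrt{\log n}/\sigma)$ |
| Uniform | $(e+o(1))n$ | $\Theta(n^2/\sigma)$ |

*Table 1: The number of houses at which an EF allocation exists with high probability, for fixed $\sigma\le1$. The constants in $\Theta$ are absolute.*

### 1.1 Our Contributions

We consider values $v_i(h)=b_i(h)+\xi_{ih}$. The base values $b_i(h)\in[0,1]$ are arbitrary, and the noise terms are i.i.d. with a log-concave density.

**Envy-free allocations.** The number of houses needed for the worst base values is governed by one parameter of the noise, its hazard rate $\lambda_n$ at the upper $1/n$-quantile. Once $m$ exceeds a constant multiple of $n(1+\lambda_n)$, an EF allocation exists except with exponentially small probability. It wastes only $O(n(1+\lambda_n))$ houses, however large $m$ is (Theorem 1).

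Every agent then gets one of its top $O(n(1+\lambda_n))$ houses. Thus exact envy-freeness is compatible with a $1-o(1)$ fraction of the optimal Borda welfare when $m\gg n(1+\lambda_n)$. The bound on $m$ is tight up to a constant factor whenever $\lambda_n\le e^{n/2}$ (Theorem 2).

**Utilitarian welfare.** For Gumbel noise of fixed scale $\sigma$ and $m=O(n)$, we attach to each base profile a deterministic capacity $c^*$. If $c^*>1+\varepsilon$, an EF allocation exists with high probability, and the best EF welfare lies between two explicit values (Theorem 3). As a consequence, the worst-case threshold for $m/n$ lies between $1/\sigma$ and $1/\sigma+\ln(1/\sigma)+O(1)$ for $\sigma\le1$. For equal base values we recover the threshold $e$ (Proposition 1).

**Degrees of envy.** In the same setting, if $c^*<1-\varepsilon$, then with high probability every allocation has $\Omega(n)$ envious agents and $\Omega(n)$ total envy (Theorems 4 and 5). Away from capacity one, the optimum of each measure is thus either zero or at least linear.

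The main difficulty is that discarding a house displaces an agent, who may cause further houses to be discarded. The base values can steer this cascade. We bound its length by resampling one value in each discarded house and showing that the original run can still be reconstructed from a short record.

### 1.2 Related Work

Gan, Suksompong and Voudouris [10] gave a polynomial-time algorithm that finds an EF allocation when one exists. They also showed that $O(n\log n)$ houses suffice for uniformly random rankings. Manurangsi and Suksompong [16] located the threshold in that model at $m=en$. These are the closest results to ours, and to our knowledge the threshold had not been determined for non-uniform rankings.

In the worst case, minimizing the number of envious agents or the largest envy of an agent is NP-hard [13, 14]. Other work considers welfare constraints [11], restricted domains and reallocation [12], partial matchings [1], and subsidies [7].

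Smoothed analysis is due to Spielman and Teng [20], and its bounded-density form to Beier and Vöcking [5]. Deng, Gao and Zhang [8] applied it to the welfare of random priority. When agents receive bundles of goods, envy-freeness has been studied for random [9], asymmetric [4], smoothed [3] and non-additive [6, 15] valuations. Those results use bundles of many goods, which are unavailable here.

Our reconstruction argument follows the spirit of Moser and Tardos [18], who bound a random process through a record of its execution. The test function in the proof of Theorem 3 solves a Stein equation for the geometric distribution; see [19].

## 2 Model

An instance $\langle N,H,V\rangle$ has agents $N=\{1,\dots,n\}$, houses $H=\{h_1,\dots,h_m\}$ with $m\ge n\ge2$, and real values $v_i(h)$. An *allocation* is an injective map $A:N\to H$, so all allocations in this paper are complete. Adding a constant makes all values positive without changing envy or welfare differences.

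**Degrees of envy.** Let $\mathsf{envy}_{i,j}(A)=\max\{v_i(A(j))-v_i(A(i)),0\}$. Agent $i$ is *envious* if this is positive for some $j$. The *#envy* of $A$ is the number of envious agents, and its *total envy* is $\sum_{i,j}\mathsf{envy}_{i,j}(A)$. An allocation is EF if these are zero.

**Social welfare.** The utilitarian welfare is $\mathsf{USW}(A)=\sum_i v_i(A(i))$ and the egalitarian welfare is $\mathsf{ESW}(A)=\min_i v_i(A(i))$. We also use
$$\mathsf{loss}(A)=\sum_i\max_h v_i(h)-\mathsf{USW}(A),$$
which is at least the gap between $\mathsf{USW}(A)$ and the maximum USW.

**Smoothed instances.** Base values $b_i(h)\in[0,1]$ are fixed first. Then $v_i(h)=b_i(h)+\xi_{ih}$, where the $\xi_{ih}$ are independent with a common log-concave density $f$. Let $F$ be the distribution function and $q=1-F$. Define $z_n$ and $\lambda_n$ by
$$q(z_n)=\frac1n,\qquad \lambda_n=\frac{f(z_n)}{q(z_n)}=nf(z_n).$$
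For Gumbel noise of scale $\sigma$ we have $\lambda_n\sim1/\sigma$. For Gaussian noise of standard deviation $\sigma$ we have $\lambda_n\sim\sqrt{2\ln n}/\sigma$. For uniform noise on $[0,\sigma]$ we have $\lambda_n=n/\sigma$.

We use log-concavity only through two standard consequences [2]:

- **(H1)** $f/q$ is nondecreasing where $q>0$.
- **(H2)** $f/F$ is nonincreasing where $F>0$.

All values are distinct almost surely, and we assume this throughout. "With high probability" means with probability tending to $1$ as $n\to\infty$, uniformly over the instances under consideration.

## 3 Envy-free Allocations

We use the algorithm of Gan et al. [10], restated for strict preferences in a form that suits the analysis.

**Algorithm description.** Each agent $i$ has a *level* $\ell_i$ and *claims* every house $h$ with $v_i(h)\ge\ell_i$. A house is *free* if nobody claims it, *owned* by $i$ if only $i$ claims it, and *wasted* if at least two agents claim it.

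> **Algorithm 1** (An EF allocation of maximum welfare)
>
> 1. Set $\ell_i=\infty$ for all $i$.
> 2. If every agent owns a house, return this allocation.
> 3. If no house is free, report failure.
> 4. Let $i$ be the first agent that owns no house. Lower $\ell_i$ to $\max\{v_i(h):h\text{ is free}\}$ and go to line 2.

An execution of line 4 is a *move*. It turns exactly one free house into a house owned by the mover. It may also waste houses owned by other agents, who are then *evicted*. Each agent owns at most one house at any time, and failure can occur only after $m$ moves.

**Lemma 1** (cf. [10]). *If Algorithm 1 returns $A$, then every agent receives its favorite non-wasted house, so $A$ is EF. If an EF allocation $A^*$ exists, the algorithm returns an allocation $A$ with $v_i(A(i))\ge v_i(A^*(i))$ for all $i$.*

*Proof.* At termination, the only non-wasted house that an agent claims is its own. This gives the first statement.

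For the second, we show that $\ell_j\ge v_j(A^*(j))$ holds for all $j$ at all times. While it holds, no agent $j\ne i$ claims $A^*(i)$, because $v_j(A^*(i))<v_j(A^*(j))$. So if $i$ owns no house, then $A^*(i)$ is free. Hence the algorithm does not fail, and the move of $i$ preserves the inequality. ∎

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Given a smoothed instance and an integer $T$ with $Cn(1+\lambda_n)\le T\le m/2$, with probability at least $1-2e^{-T}$ Algorithm 1 returns an EF allocation and wastes fewer than $T$ houses.*

By Lemma 1, this allocation maximizes both USW and ESW once the wasted houses are deleted. Every agent receives one of its top $T$ houses. In particular, the sum of Borda scores is at least $1-T/m$ times its maximum over all allocations.

### 3.1 Bounding the Number of Moves

The next lemma says that many moves require a long total descent of the levels. It applies to independent values that need not be identically distributed.

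**Lemma 2.** *Let the values $v_i(h)$ be independent, with densities $f_{ih}$ and tails $q_{ih}(x)=\Pr[v_i(h)>x]$. Let $\rho$ be a positive function such that $\Psi(x)=\int_x^\infty\rho$ is finite for all $x$ and*
$$f_{ih}(x)\le\rho(x)\max\{q_{ih}(x),1/n\}\qquad\text{for all }i,h,x.\tag{1}$$
*Let $D>0$ and let $T\ge\max\{2n,650D\}$ be an integer. Let $E$ be the event that Algorithm 1 makes at least $T$ moves and that $\sum_i\Psi(\ell_i)\le D$ after move $T$. Then $\Pr[E]\le e^{-T}$.*

*Proof.* Replace every value $x$ by $-\Psi(x)$. This preserves all comparisons and divides each density by $\rho$. We may therefore assume that values are negative, that levels start at $0$, and that $f_{ih}\le\max\{q_{ih},1/n\}$. On $E$, the levels fall by at most $D$ in total. Only the first $T$ moves are considered below.

*Resampling.* For a profile $v\in E$, let $i_t$ be the agent making move $t$ and $g_t$ the house it takes. Let $J$ be the set of $t$ such that $g_t$ is wasted after move $T$. Then $|J|\ge T-n\ge T/2$. For $t\in J$, let $d_t>0$ be the amount by which the level of $i_t$ falls in move $t$. We have $\sum_{t\in J}d_t\le D$.

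Given negative numbers $y=(y_t)_{t\in J}$, form $v'$ from $v$ by replacing $v_{i_t}(g_t)$ with $y_t$ for each $t\in J$. We ignore the null set on which ties arise. Call $t\in J$ *low* if $y_t<v_{i_t}(g_t)$. For each entry,
$$f_{ih}(x)\le q_{ih}(x)+\frac{1-q_{ih}(x)}n=\int f_{ih}(y)\,n^{-\mathbf 1[y<x]}\,dy.$$
Write $\mathbf f$ for the joint density of a profile. Applying this inequality to the replaced entries gives
$$\Pr[E]\le\int_E\int\mathbf f(v')\,n^{-\#\{t\text{ low}\}}\,dy\,dv.\tag{2}$$

*The record.* Keep the levels of the run on $v$, but read the values from $v'$. Say that move $t$ *passes* house $h$ if $v'_{i_t}(h)$ is below the old level of $i_t$ and at least its new level. Within a move, houses are passed in decreasing order of $v'_{i_t}$. Each agent passes each house at most once. For an unchanged entry, passing a house is the same as starting to claim it.

Hence no house outside $\{g_1,\dots,g_T\}$ is passed, and the following hold.

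- **(a)** If $t\notin J$, then $g_t$ is passed exactly once, at the end of move $t$.
- **(b)** Let $t\in J$, and let $t'>t$ be the move that wastes $g_t$. Then move $t'$ passes $g_t$. If $t$ is low, no earlier move passes $g_t$. Otherwise exactly one earlier move does, and it is a move of $i_t$ no later than $t$.

For (b), note that only the entry of $i_t$ for $g_t$ was changed, and that the level of $i_t$ equals $v_{i_t}(g_t)$ from move $t$ through move $t'$.

Label $g_t$ with the agent $i_t$ if $t$ is low, and with $0$ otherwise. Let $w\in(N\cup\{0\})^T$ list these labels in the order in which the houses are first passed. The *record* is $(J,w,d)$.

*Reconstruction.* We claim that $v'$ and the record determine $(v,y)$. We replay the run. Suppose that before move $t$ we know the levels, the agents without a house, the wasted houses, and all earlier passes. Then we know $i_t$. Go through the houses in decreasing order of $v'_{i_t}$, starting below the current level of $i_t$ and skipping wasted houses.

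- If the house was passed earlier by an agent $j$, then by (a) and (b) it is wasted in this move and $j$ is evicted.
- If it was never passed, read the next letter of $w$. If the letter is an agent $j$, then by (b) the house is wasted in this move and $j$ is evicted.
- If that letter is $0$, then the house is $g_u$ for some $u\ge t$ with $i_u=i_t$, and nobody is evicted.

If $t\in J$, the move ends when the level has fallen by $d_t$. If $t\notin J$, then $t$ is the last move of $i_t$, so only $u=t$ is possible and the move ends at the first letter $0$. This completes the replay of move $t$.

For $t\in J$, we now recognize $g_t$ as the house from which $i_t$ is next evicted. The original entry $v_{i_t}(g_t)$ is the level reached in move $t$, and $y_t=v'_{i_t}(g_t)$. This proves the claim.

*Counting.* Split the domain of integration in (2) according to $(i_t,g_t)_{t\le T}$, $J$ and $w$. On each part, the map $(v,y)\mapsto(v',d)$ is linear with determinant $\pm1$. Indeed, $d_t$ is the previous level of $i_t$ minus $v_{i_t}(g_t)$, which is a triangular substitution. By the claim, parts with the same $(J,w)$ have disjoint images.

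The density $\mathbf f(v')$ integrates to $1$, and $d$ lies in a simplex of volume $D^{|J|}/|J|!$. Each nonzero letter of $w$ carries a factor $1/n$, so the total weight of all words is $2^T$. Since $|J|\ge T/2$ and $2eD\le T$,
$$\Pr[E]\le2^T\sum_J\frac{D^{|J|}}{|J|!}\le4^T\Big(\frac{2eD}T\Big)^{T/2}=\Big(\frac{32eD}T\Big)^{T/2}\le e^{-T},$$
where we used $32e^3<650$. ∎

*Proof of Theorem 1.* Define
$$\rho_0(x)=\begin{cases}f(x)/q(x)&x\le z_n,\\ 2\lambda_n&z_n<x\le z_n+1,\\ 2nf(x-1)&x>z_n+1.\end{cases}$$
We check that $f(x-b)\le\rho_0(x)\max\{q(x-b),1/n\}$ for all $b\in[0,1]$.

In the first range this follows from (H1). By (H2) and $F(z_n)\ge1/2$, we have $f(z')\le2f(z)$ whenever $z'\ge z\ge z_n$. Taking $z=x-1$ settles the third range. In the second range, $f(z)\le\lambda_nq(z)$ for $z\le z_n$ by (H1), and $f(z)\le2f(z_n)=2\lambda_n/n$ for $z>z_n$.

Let $\rho$ be $\rho_0$ plus any positive function of integral $1$. Then (1) holds, and
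$$\Psi(x)\le3+2\lambda_n+\max\{0,\ln(nq(x))\}\le3+2\lambda_n+nq(x).\tag{3}$$

It remains to control the last term. For a set $S$ of $\lceil m/2\rceil$ houses, let $Z_i(S)=-|S|\ln F(\max_{h\in S}\xi_{ih})$. For fixed $S$, these are independent exponential variables of mean $1$. Markov's inequality for $\exp(\frac12\sum_iZ_i(S))$ gives $\Pr[\sum_iZ_i(S)>4m]\le2^ne^{-2m}$. So $\sum_iZ_i(S)\le4m$ holds for all $S$, except with probability $2^{m+n}e^{-2m}\le e^{-m/2}\le e^{-T}$.

Suppose that this holds and that the algorithm makes $T\le m/2$ moves. Then some set $S$ of $\lceil m/2\rceil$ houses is still free. For $h\in S$ we have $\xi_{ih}\le v_i(h)<\ell_i$, so
$$\sum_iq(\ell_i)\le-\sum_i\ln F(\ell_i)\le\frac1{|S|}\sum_iZ_i(S)\le8.$$
By (3), $\sum_i\Psi(\ell_i)\le n(11+2\lambda_n)$. With $C=7150$, Lemma 2 bounds the probability of this outcome by $e^{-T}$.

Thus, with probability at least $1-2e^{-T}$, the algorithm stops after fewer than $T$ moves. It then succeeds and wastes fewer than $T$ houses. ∎

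Lemma 2 also covers the bounded-density model, with no assumption on the shape of the distributions.

**Corollary 1.** *Let the values be independent and lie in $[0,1]$, with arbitrary densities bounded by $\phi$. For every integer $T$ with $1300\,\phi n^2\le T\le m$, with probability at least $1-e^{-T}$ Algorithm 1 returns an EF allocation and wastes fewer than $T$ houses.*

*Proof.* Take $\rho=\phi n\mathbf 1_{[0,1]}$ plus a positive function of integral $1$. Then $\Psi\le2\phi n$, so Lemma 2 applies with $D=2\phi n^2$. ∎

### 3.2 A Matching Lower Bound

A common, evenly spaced scale of quality is already a worst case, up to a constant factor.

**Theorem 2.** *There are absolute constants $c_0>0$ and $n_0$ such that the following holds. Given a smoothed instance with $b_i(h_j)=j/m$, $n\ge n_0$ and $m\le c_0n\lambda_n$, an EF allocation exists with probability at most $me^{-n}$.*

*Proof.* Let $a=\lceil n/2\rceil$ and $k=n-a$. Suppose that $A$ is EF. Let $X$ be the $a$ agents with the smallest values $v_i(A(i))$, and let $\theta=v_j(A(j))$ be the largest of these values. Each of the $k$ houses assigned outside $X$ satisfies
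$$\max_{i\in X}v_i(h)\le\theta<\max_{i\notin X}v_i(h).\tag{4}$$

Fix $X$, an agent $j$ and a house $g$, and condition on $\theta=v_j(g)$. For $h\ne g$ the events (4) are independent. Their probabilities are $G(\theta-b_1(h))$, where $G=F^a-F^n$. The function $G$ is unimodal and at most $1$, so these probabilities sum to at most $1+m\int G$.

For $x\le z_n$, (H2) gives $F(x)\le nf(x)/\lambda_n$. For $x>z_n$, (H1) gives $q(x)\le f(x)/\lambda_n$. Since $G\le F^a$ and $G\le kq$,
$$\int G\le\frac n{\lambda_n}\int_{-\infty}^{z_n}F^{a-1}f+\frac k{\lambda_n}\int_{z_n}^\infty f\le\frac n{a\lambda_n}+\frac k{n\lambda_n}\le\frac3{\lambda_n}.$$
The probabilities therefore sum to at most $\mu=1+3c_0n$. At least $k$ of the events occur with probability at most $\mu^k/k!\le(e\mu/k)^k$. This is at most $e^{-3n}$ when $c_0$ is small and $n_0$ is large. A union bound over the at most $2^nnm$ choices of $(X,j,g)$ finishes the proof. ∎

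If $\lambda_n\le e^{n/2}$, this probability tends to zero. Since $m\ge n$ is always necessary, the worst-case threshold is then $\Theta(n(1+\lambda_n))$.

## 4 Utilitarian Welfare

We now turn from the worst base profile to each individual one. A *logit instance* is a smoothed instance with Gumbel noise, $F(x)=\exp(-e^{-x/\sigma})$, as in the standard model of discrete choice [17].

In Sections 4 and 5 we fix $\sigma>0$, $M\ge1$ and $\varepsilon\in(0,1/2)$, and assume $n\le m\le Mn$. Implicit constants may depend on these three parameters, and $n$ is sufficiently large.

### 4.1 The Capacity of an Instance

House $h$ is the favorite of agent $i$ with probability
$$p_{ih}=\frac{e^{b_i(h)/\sigma}}{\sum_ge^{b_i(g)/\sigma}}\in\Big[\frac1{Rm},\frac Rm\Big],\qquad\text{where }R=e^{1/\sigma}.$$
For $x\in\mathbb R_{\ge0}^N$, define the *load* $\Lambda_h$ of a house and the *availability* $a_i$ for an agent by
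$$\Lambda_h(x)=\sum_ix_ip_{ih},\qquad a_i(x)=\sum_hp_{ih}e^{-\Lambda_h(x)}.$$
Note that $\sum_h\Lambda_h(x)=\sum_ix_i$. The *capacity* of the instance is
$$c^*=\sup_x\min_i\,x_ia_i(x).$$
Informally, $x_i$ is the expected number of houses that agent $i$ tries, and $a_i(x)$ is the chance that one try meets no competitor.

**Lemma 3.** *Let $0<c<c^*$. The iteration $x^{(0)}=0$, $x_i^{(k+1)}=c/a_i(x^{(k)})$ increases to a limit $x(c)$ that satisfies $x_ia_i(x)=c$ for all $i$. Every $x$ with $\min_ix_ia_i(x)\ge c$ satisfies $x\ge x(c)$. If also $1/2\le c\le2$, then $x_i(c)\le K-1$ for all $i$, where $K=\lceil2e^{4R^3M}\rceil+1$.*

*Proof.* The map $x\mapsto(c/a_i(x))_i$ is continuous and nondecreasing. So the iterates increase and stay below every $x$ with $\min_ix_ia_i(x)\ge c$. Such an $x$ exists because $c<c^*$, and the first two statements follow.

For the last, let $y=\sum_ix_i(c)/(Rm)$. All loads lie in $[y,R^2y]$, so $ce^y\le x_i(c)\le ce^{R^2y}$. Summing the lower bound gives $e^y\le2RMy$. Since $e^y\ge y^2/2$, we get $y\le4RM$. ∎

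**Theorem 3.** *Given a logit instance with $m\le Mn$ and $c^*>1+\varepsilon$, with high probability Algorithm 1 returns an EF allocation $A$, and*
$$\sigma\sum_i\ln x_i(1-\varepsilon)\ \le\ \mathsf{loss}(A)\ \le\ \sigma\sum_i\ln x_i(1+\varepsilon).$$

By Lemma 1, no EF allocation has smaller loss. Before proving the theorem, we estimate the capacity.

**Proposition 1.** *Let $\alpha>1$ solve $\alpha-\ln\alpha=2+1/\sigma$, and let $\Delta=\max_h\sum_ip_{ih}$.*

1. *Every logit instance has $1/(e\Delta)\le c^*\le m/(en)$. For equal base values, $c^*=m/(en)$.*
2. *Every logit instance has $c^*\ge m/(\alpha n)$.*
3. *If $b_i(h_j)=j/m$, then $c^*\le(\sigma m+1)/n$.*

*Proof.* Both upper bounds use the identity $\sum_ix_ia_i(x)=\sum_h\Lambda_he^{-\Lambda_h}$. Each term on the right is at most $1/e$. In part 3, for $x\ne0$, the numbers $\ln\Lambda_h$ are spaced $1/(\sigma m)$ apart. The function $t\mapsto\exp(t-e^t)$ is unimodal, at most $1$, and has integral $1$, so the sum is at most $\sigma m+1$.

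For the lower bound in part 1, take $x_i=1/\Delta$, which makes every load at most $1$. For equal base values, $\Delta=n/m$.

For part 2, let $c>0$ be such that $\beta=m/(cn)>\alpha$, and note that $\alpha>2$. Put $u(x)=\sum_he^{-\Lambda_h(x)}$ and $\Phi(x)=u(x)+c\sum_i\ln x_i$, so that $\partial_i\Phi=c/x_i-a_i(x)$. Consider
$$Q=\{x:\ u(x)\ge cn,\ \text{ and }\ x_i\ge c,\ x_ia_i(x)\le c\ \text{ for all }i\}.$$
It contains $x^0=(c,\dots,c)$, because $u(x^0)\ge m-cn\ge cn$. On $Q$ we have $a_i\ge u/(Rm)\ge1/(R\beta)$, and hence $x_i\le cR\beta$. So $Q$ is compact. Let $x$ maximize $\Phi$ on it.

If $u(x)=cn$, then $\Phi(x)\ge\Phi(x^0)$ gives $1+\ln(R\beta)\ge\beta-1$, which contradicts $\beta>\alpha$. Thus $u(x)>cn$. If $x_ia_i(x)<c$ for some $i$, a small increase of $x_i$ stays in $Q$ and increases $\Phi$. So $x_ia_i(x)=c$ for all $i$, and $c^*\ge c$. ∎

Part 1 gives a simple sufficient condition. An EF allocation exists with high probability if every house is the favorite of at most $1/e-\varepsilon$ agents in expectation.

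### 4.2 A Balance Equation

We generate a logit instance as follows. Each agent $i$ has a sequence of independent houses drawn from $(p_{ih})_h$. It also has an independent unit-rate Poisson process $\tau_{i,1}<\tau_{i,2}<\cdots$, whose $k$-th point is attached to the $k$-th house of the sequence.

Let $\tau_i(h)$ be the first point attached to $h$. These variables are independent and exponential with rates $p_{ih}$. Hence
$$v_i(h)=\sigma\ln\sum_ge^{b_i(g)/\sigma}-\sigma\ln\tau_i(h)\tag{5}$$
has the required distribution. Each agent ranks the houses in order of first appearance.

In a move of Algorithm 1, the mover reads further terms of its sequence until it meets a free house. Reading one term is a *step*. If no house is free, we let the mover read forever, so the process stops exactly when the algorithm succeeds.

A house is free, owned or wasted according to whether it has been read zero times, once, or more often. Let $r_i$ be the number of terms that $i$ has read so far, and let $A(i)$ be the house it currently owns, if any.

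**Lemma 4.** *Fix $\delta,B>0$, a vector $x\ge0$, and a function $\chi:N\times\mathbb N\to[0,B]$. With probability $1-e^{-\Omega(n)}$, after each of the first $Kn$ steps,*
$$\Big|\sum_ia_i(x)\sum_{k=1}^{r_i}\chi(i,k)-\sum_{i\text{ owns a house}}\chi(i,r_i)\,e^{\Lambda_{A(i)}(r)-\Lambda_{A(i)}(x)}\Big|\le\delta n.\tag{6}$$
*The implicit constant may depend on $\delta$ and $B$, but not on $x$ or $\chi$.*

*Proof.* Let $\pi_h=\prod_i(1-p_{ih})^{-r_i}$. During the first $Kn$ steps, $\Lambda_h(r)\le KR$ and $\pi_h=e^{\Lambda_h(r)}(1+O(1/n))$.

A step of agent $j$ divides $\pi_h$ by $1-p_{jh}$, and it misses $h$ with probability $1-p_{jh}$. So $\pi_h\mathbf 1[h\text{ is free}]$ is a martingale. Consequently
$$U_i=\sum_{h\text{ free}}p_{ih}\,e^{-\Lambda_h(x)}\,\pi_h$$
is a martingale. It starts at $a_i(x)$ and has increments $O(1/n)$. Next let
$$Y=\sum_{i\text{ owns a house}}\chi(i,r_i)\,(1-p_{iA(i)})\,e^{-\Lambda_{A(i)}(x)}\,\pi_{A(i)}.$$
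Suppose that agent $j$ reads its $k$-th term. By the same calculation, each existing summand keeps its expectation. A new summand appears if $j$ reads a free house, and its expected value is $\chi(j,k)U_j$.

Thus $Y$ minus the sum of the quantities $\chi(j,k)U_j$ over all past steps is a martingale. It starts at $0$ and has increments $O(1)$.

By Azuma's inequality and a union bound, with probability $1-e^{-\Omega(n)}$ this martingale stays within $\delta n/3$ of zero, and every $U_i$ stays within $\delta/(3KB)$ of $a_i(x)$. Then $Y$ is within $2\delta n/3$ of the first sum in (6). It is also within $O(1)$ of the second. ∎

For a house $g$, we will use the test function
$$\chi_g(i,k)=mp_{ig}/a_i(x).$$
With this choice the first sum in (6) is exactly $m\Lambda_g(r)$. If $\sum_ix_i\le Kn$, then $a_i(x)\ge e^{-KR}$, so $1/R\le\chi_g\le Re^{KR}$.

**Lemma 5.** *Let $c^*>1+\varepsilon$ and $x=x(1+\varepsilon)$. With probability $1-e^{-\Omega(n)}$, we have $\Lambda_h(r)\le\Lambda_h(x)$ for all $h$ at all times, and the algorithm succeeds.*

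*Proof.* Assume (6) for $x$ and every $\chi_g$, with a small $\delta$. Suppose that $\Lambda_g(r)>\Lambda_g(x)$ for some $g$ after some step, and consider the first such step.

Before it, summing the loads gives $\sum_ir_i\le\sum_ix_i\le Kn-1$, so (6) applies to this step. After it, $\Lambda_h(r)\le\Lambda_h(x)+R/m$ for all $h$. Since $1/a_i(x)=x_i/(1+\varepsilon)$, we obtain
$$m\Lambda_g(r)\le\frac{e^{R/m}}{1+\varepsilon}\,m\Lambda_g(x)+\delta n.$$
As $m\Lambda_g(x)\ge n/R$, the right side is less than $m\Lambda_g(x)$ for small $\delta$ and large $n$. This is a contradiction.

The loads therefore remain bounded as claimed, and the process stops within $\sum_ix_i$ steps. ∎

The next lemma makes no assumption on the capacity.

**Lemma 6.** *With probability $1-e^{-\Omega(n)}$, the following implication holds. If the algorithm succeeds, then it takes at most $Kn$ steps, $c^*>1-\varepsilon$, and at the end $\Lambda_h(r)\ge\Lambda_h(x(1-\varepsilon))$ for all $h$.*

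*Proof.* A successful run has at least $n$ non-wasted houses at all times. While there are that many, each step reads one of them with probability at least $1/(RM)$. This can happen at most $2m\le2Mn$ times in total. Since $K\ge4RM^2$, a Chernoff bound shows that a successful run of more than $Kn$ steps has probability $e^{-\Omega(n)}$.

Let $x^{(k)}$ be the iterates of Lemma 3 for $c=1-\varepsilon/2$. They increase whether or not $c<c^*$. Assume (6), with $\delta=\varepsilon/(2R)$, for every $x^{(k)}$ with $k\le n$ and $\sum_ix_i^{(k)}\le Kn$, and for all the associated functions $\chi_g$. There are only polynomially many such conditions.

Consider the end of a successful run of at most $Kn$ steps. We show by induction that $\Lambda_h(r)\ge\Lambda_h(x^{(k)})$ for all $h$ and all $k\le n$. This is clear for $k=0$.

If it holds for $k$, then $\sum_ix_i^{(k)}\le\sum_ir_i\le Kn$, so (6) applies. Every agent owns a house, and every exponential in (6) is at least $1$. Hence, for every $g$,
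$$m\Lambda_g(r)\ge\sum_i\frac{mp_{ig}}{a_i(x^{(k)})}-\delta n\ge c\sum_i\frac{mp_{ig}}{a_i(x^{(k)})}=m\Lambda_g(x^{(k+1)}).$$

In particular $\sum_ix_i^{(n)}\le Kn$, so some $k<n$ has $\sum_i(x_i^{(k+1)}-x_i^{(k)})\le K$. The loads of these two iterates differ by at most $KR/m$. Therefore
$$x_i^{(k+1)}a_i(x^{(k+1)})\ge ce^{-KR/m}>1-\varepsilon\qquad\text{for all }i.$$
Thus $c^*>1-\varepsilon$. Lemma 3 gives $x(1-\varepsilon)\le x^{(k+1)}$, which yields the bound on the loads. ∎

### 4.3 The Price of Envy-freeness

*Proof of Theorem 3.* By Lemmas 5 and 6, with high probability the algorithm succeeds within $Kn$ steps, and at the end
$$\Lambda_h(x(1-\varepsilon))\le\Lambda_h(r)\le\Lambda_h(x(1+\varepsilon))\qquad\text{for all }h.\tag{7}$$

By (5), $\mathsf{loss}(A)=\sigma\sum_i\ln(\tau_{i,r_i}/\tau_{i,1})$. The run depends only on the house sequences, which are independent of the Poisson points. Since $\tau_{i,k}$ has a Gamma distribution of shape $k$, the variable $\ln(\tau_{i,k}/\tau_{i,1})$ has mean $\eta_k=\sum_{j=1}^{k-1}1/j$ and variance bounded uniformly in $k$. Conditioning on the house sequences and applying Chebyshev's inequality gives, with high probability,
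$$\mathsf{loss}(A)=\sigma\sum_i\eta_{r_i}+o(n).\tag{8}$$

Let $x$ be one of $x(1\pm\varepsilon)$, write $a_i=a_i(x)$, and set
$$\chi(i,k)=\sum_{j\ge0}\frac{(1-a_i)^j}{k+j}\le\frac1{a_i}\le e^{KR}.$$
This function satisfies $(1-a_i)\chi(i,1)=-\ln a_i$ and $\chi(i,k)-(1-a_i)\chi(i,k+1)=1/k$. By induction on $s\ge1$,
$$a_i\sum_{k=1}^s\chi(i,k)-\chi(i,s)=\eta_s+\ln a_i.$$

Apply Lemma 4 with this $\chi$. For $x=x(1+\varepsilon)$, the exponentials in (6) are at most $1$ by (7). So $\sum_i(\eta_{r_i}+\ln a_i)\le\delta n$, that is,
$$\sum_i\eta_{r_i}\le\sum_i\ln x_i(1+\varepsilon)-n\ln(1+\varepsilon)+\delta n.$$
For $x=x(1-\varepsilon)$ they are at least $1$, so
$$\sum_i\eta_{r_i}\ge\sum_i\ln x_i(1-\varepsilon)-n\ln(1-\varepsilon)-\delta n.$$
Taking $\delta=\frac12\ln(1+\varepsilon)$ and using (8) proves both bounds. ∎

## 5 Envy Below Capacity One

Lemma 6 already shows that an EF allocation is exponentially unlikely when $c^*<1-\varepsilon$. The exponential rate lets us rule out nearly envy-free allocations as well.

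### 5.1 Minimum #Envy

**Theorem 4.** *There is $\delta=\delta(\sigma,M,\varepsilon)>0$ such that, given a logit instance with $m\le Mn$ and $c^*<1-\varepsilon$, with high probability every allocation has at least $\delta n$ envious agents.*

*Proof.* Let $\delta\le1/2$, and let $X\subseteq N$ have at least $(1-\delta)n$ agents. The instance restricted to $X$ has at most $2M|X|$ houses. Let $c_X^*$ be its capacity, and let $K'$ be the constant of Lemma 3 for $2M$.

We claim that $c_X^*\le1-\varepsilon/2$ if $\delta$ is small. Otherwise, take the solution $x(1-\varepsilon/2)$ of the restricted instance. Its loads are at most $K'R$. Extend it by setting $x_i=e^{K'R}$ for $i\notin X$, which raises each load by at most $\delta Re^{K'R}$. Every agent in $N$ then has
$$x_ia_i(x)\ge(1-\varepsilon/2)\exp(-\delta Re^{K'R})\ge1-\varepsilon,$$
contradicting $c^*<1-\varepsilon$.

Apply Lemmas 1 and 6 to the restricted instance, with parameters $2M$ and $\varepsilon/2$. It has an EF allocation with probability at most $e^{-\gamma n}$, where $\gamma>0$ does not depend on $\delta$. For small $\delta$ there are at most $e^{\gamma n/2}$ choices of $X$, so with high probability none of them has an EF allocation.

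An allocation with fewer than $\delta n$ envious agents would give such a set $X$, namely its non-envious agents. ∎

### 5.2 Minimum Total Envy

**Theorem 5.** *There is $\delta'=\delta'(\sigma,M,\varepsilon)>0$ such that, given a logit instance with $m\le Mn$ and $c^*<1-\varepsilon$, with high probability every allocation has total envy at least $\delta'n$.*

*Proof.* Let $\delta$ be as in Theorem 4, and let $t$ be a large constant. For a set $S$ of $n$ houses, call agent $i$ *late* if $\min_{h\in S}\tau_i(h)>t$. Agents are late independently, each with probability at most $e^{-t/(RM)}$. So some $S$ has more than $\delta n/3$ late agents with probability at most
$$2^{m+n}e^{-\delta nt/(3RM)},$$
which tends to zero when $t$ is large enough.

Call an agent *nearly tied* if its Poisson process has points $\tau<\tau'$ with $\tau\le t$ and $\tau'\le e^\zeta\tau$. For a small constant $\zeta>0$, this has probability at most $\delta/4$. By independence, with high probability at most $\delta n/3$ agents are nearly tied.

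Now take any allocation, and let $S$ be its set of assigned houses. By Theorem 4, at least $\delta n/3$ agents are envious, not late, and not nearly tied. Each such agent $i$ has $\tau_i(A(i))>e^\zeta\min_{h\in S}\tau_i(h)$. By (5), it envies some agent by more than $\sigma\zeta$. We may take $\delta'=\delta\sigma\zeta/3$. ∎

## 6 Concluding Remarks

With bounded base values and log-concave noise, enough houses make exact envy-freeness likely, and the upper tail of the noise determines how many are needed. In logit instances of fixed scale with linearly many houses, one system of equations describes both when envy-freeness is attainable and what it costs.

Several questions remain. We did not optimize the constant in Theorem 1, and we do not know the leading constant of the threshold for Gaussian or uniform noise. Below capacity one we prove linear lower bounds on #envy and total envy, but not their limiting values. It would also be interesting to know whether the optimal allocations in that regime can be approximated efficiently.

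## References

[1] E. Aigner-Horev and E. Segal-Halevi. Envy-free matchings in bipartite graphs and their applications to fair division. *Information Sciences*, 587, 2022.

[2] M. Bagnoli and T. Bergstrom. Log-concave probability and its applications. *Economic Theory*, 26, 2005.

[3] Y. Bai, U. Feige, P. Gölz, and A. D. Procaccia. Fair allocations for smoothed utilities. *EC*, 2022.

[4] Y. Bai and P. Gölz. Envy-free and Pareto-optimal allocations for agents with asymmetric random valuations. *IJCAI*, 2022.

[5] R. Beier and B. Vöcking. Random knapsack in expected polynomial time. *Journal of Computer and System Sciences*, 69, 2004.

[6] G. Benadè, D. Halpern, A. Psomas, and P. Verma. On the existence of envy-free allocations beyond additive valuations. arXiv:2307.09648.

[7] D. Choo, Y. H. Ling, W. Suksompong, N. Teh, and J. Zhang. Envy-free house allocation with minimum subsidy. arXiv:2403.01162.

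[8] X. Deng, Y. Gao, and J. Zhang. Smoothed and average-case approximation ratios of mechanisms: Beyond the worst-case analysis. arXiv:1705.07200.

[9] J. P. Dickerson, J. Goldman, J. Karp, A. D. Procaccia, and T. Sandholm. The computational rise and fall of fairness. *AAAI*, 2014.

[10] J. Gan, W. Suksompong, and A. A. Voudouris. Envy-freeness in house allocation problems. *Mathematical Social Sciences*, 101, 2019.

[11] H. Hosseini, M. Kumar, and S. Roy. The degree of fairness in efficient house allocation. arXiv:2407.04664.

[12] H. Hosseini, S. Roy, and A. Sethia. Fair societies: Algorithms for house allocations. arXiv:2511.07022.

[13] N. Kamiyama, P. Manurangsi, and W. Suksompong. On the complexity of fair house allocation. arXiv:2106.06925.

[14] J. Madathil, N. Misra, and A. Sethia. The cost and complexity of minimizing envy in house allocation. arXiv:2406.09744.

[15] P. Manurangsi. Envy-free allocations for random non-additive valuations. arXiv:2610.34434.

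[16] P. Manurangsi and W. Suksompong. Closing gaps in asymptotic fair division. *SIAM Journal on Discrete Mathematics*, 35, 2021.

[17] D. McFadden. Conditional logit analysis of qualitative choice behavior. In *Frontiers in Econometrics*, 1974.

[18] R. A. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *Journal of the ACM*, 57, 2010.

[19] E. A. Peköz. Stein's method for geometric approximation. *Journal of Applied Probability*, 33, 1996.

[20] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51, 2004.
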